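# Upper bounds on the approximability of frugal coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the frugal coverage problem we choose sets from a given collection so as to maximize the number of covered elements plus the number of unchosen sets. Caragiannis, Kaklamanis and Kyropoulou proved that the greedy algorithm has approximation ratio $18/23$, gave a $0.872$-approximation, and asked for better algorithms. We limit how far these results can be improved. Unconditionally, no deterministic adaptive priority algorithm beats $18/23$. Our other upper bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture, for which a proof was recently released. The main one is that no polynomial-time algorithm has ratio $0.9693$, even if every set has at most 13 elements and every element lies in four sets. When every element lies in at least $r$ sets, for a large constant $r$, the best polynomial-time ratio is $1-(\ln r-\Theta(\ln\ln r))/r$, and the greedy algorithm achieves a ratio of this form.

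## 1 Introduction

In set cover, a universe of $n$ elements must be covered by as few as possible of $m$ given sets. We write $\tau$ for the size of a smallest cover. *Frugal coverage* has the same input, but the goal is a subcollection of maximum *profit*, defined as the number of covered elements plus the number of unchosen sets. Adding a set that covers a new element never decreases the profit, so

$$\mathrm{OPT}=n+m-\tau. \tag{1}$$

Huang and Svitkina [13] introduced the problem and showed that the greedy algorithm has ratio at least $0.731$. They also gave an approximation preserving reduction to donation center location with unit capacities and at most two centers per agent. Caragiannis, Kaklamanis and Kyropoulou [10] determined the exact ratios of three algorithms: $18/23$ for the greedy algorithm, $54/67$ when a corrective phase is added, and $75/86\approx0.872$ for an algorithm based on set packing. Their examples concern these particular algorithms.

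We are not aware of an explicit bound in the literature that applies to all efficient algorithms. The known gaps for vertex cover in graphs of small degree [11] can be inserted in (1), but they give constants above $0.99$. The difficulty is that every element and every set added by a reduction dilutes the gap.

**The bounds.** We first show that $18/23$ is the best ratio of any deterministic adaptive priority algorithm. Thus no other deterministic rule for ordering the sets and deciding on them irrevocably could have replaced the corrective phase of [10].

Our main result is that no polynomial-time algorithm has ratio $0.9693$. By the reduction in [13], the same holds for the above case of donation center location. We also determine the approximation threshold, up to the constant in its second-order term, when every element lies in many sets. These two hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and Khot's Unique Games Conjecture (UGC) [14]. A proof of the UGC appears in the preprint [19]. We keep it as an explicit hypothesis.

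**The techniques used.** Priority algorithms were defined by Borodin, Nielsen and Rackoff [8]. Our adversary has the general form used for set cover by Angelopoulos and Borodin [2].

The hardness results start from a long code reduction in the style of [15] and make it sparse at random. Such sparsification goes back to Trevisan [20]. It was applied to unique games reductions in [3] and recently refined for Max-Cut in [9]. Those results are asymptotic in the degree, whereas (1) calls for a large gap at a small degree.

A standard source of hardness is pairwise independence [4]. For an element in four sets, a pairwise independent cover must choose each set with probability at least $1/3$. We get down to $13/49$ by splitting the requirement: some functions are uncorrelated around every element, and their orthogonal complement is uncorrelated around every set. The example is inspired by the quiet planting of Bandeira et al. [6] and Kunisky and Yu [16], whose hardness results rest on average-case conjectures.

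**The analysis technique.** We count covers by the first moment method, as Bollobás [7] did for independent sets, and express the count through entropies, as in [5]. The main step is an information inequality. It shows that, for a game of small value, the long codes add almost nothing to the exponent of this count. Our instances therefore obey the first moment bound for random regular set systems. The proof reveals one coordinate at a time, in the spirit of [12], and uses noise to handle high-degree terms, as in [17].

**Outline.** Section 2 treats priority algorithms. Section 3 presents the reduction and Section 4 proves the information inequality. The hardness results follow in Section 5, and Section 6 lists open problems.

## 2 Greedy-like algorithms

A *deterministic adaptive priority algorithm* initially knows only the universe. In each round it orders all subsets of the universe, using what it has seen so far. It then receives the first unseen set of the instance in this order, and irrevocably accepts or rejects it. Its running time is unrestricted. The greedy algorithm, with any fixed tie-breaking order, is of this kind.

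### 2.1 The adversary lemma

Take a universe of $3q$ elements. Each element is white, red or blue, and is either active or retired. Initially all are white and active.

A partition of the active elements into triples is *valid* if every triple has at least one white element and at most one red element. Suppose there are $3s$ active elements, of which $w$ are white and $a$ are red. Then a valid partition exists if and only if $a\le s\le w$. The *pool* consists of all triples that occur in some valid partition.

In each round the adversary presents the first triple $T$ of the pool in the algorithm's order. Let $j\ge1$ be its number of white elements.

- If $T$ is accepted and $j\ge2$, the adversary tries to recolor these elements, red if $j=3$ and blue if $j=2$. If a valid partition still exists, the new colors are kept and $T$ is called a *decoy*.
- In all other cases the colors stay unchanged and the elements of $T$ are retired. The round is *exceptional* if a recoloring was tried and failed.

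A valid partition exists after every round. The process ends when all elements are retired, and the instance consists of the presented triples.

**Lemma 1** *The process is the execution of the algorithm on the final instance. It has at most four exceptional rounds.*

**Proof.** A partition that is valid after a recoloring was valid before it. A partition that is valid after retiring $T$ becomes, with $T$ added, one that was valid before. So the pool only shrinks, and $T$ leaves it. All sets presented later are thus in the current pool, and $T$ precedes them in the current order.

The integers $w-s$ and $s-a$ are nonnegative and never increase. In an exceptional round, either $w-s\le2$, or $j=3$ and $s-a\le2$. Retiring $T$ decreases the quantity in question, so each case occurs at most twice. ∎

### 2.2 The upper bound

**Theorem 2** *No deterministic adaptive priority algorithm has approximation ratio greater than $18/23$, even if all sets have size three.*

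**Proof.** Let $A$ and $B$ be the final numbers of red and blue elements. The $q$ retired triples partition the universe, and each has a white element and at most one red element. Hence $A\le q$ and $A+B\le2q$. There are $A/3+B/2$ decoys, so $\mathrm{OPT}\ge3q+A/3+B/2$.

An active element is uncovered exactly when it is white. The decoys therefore contribute $A+B$ to the profit of the algorithm. Every other triple contributes $1$, whether accepted or rejected, except that it may contribute up to $3$ in an exceptional round. So the profit is at most $q+A+B+8$. Since

$$23(q+A+B)-18(3q+A/3+B/2)=3A+14(A+B)-31q\le0,$$

the profit is at most $\frac{18}{23}\mathrm{OPT}+8$. Now let $q$ grow. ∎

By [10], the greedy algorithm attains this bound.

## 3 A reduction from unique games

A *unique game* is a bipartite multigraph with a permutation $\sigma_e$ of the label set $[R]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\Lambda(v)=\sigma_e(\Lambda(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

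The UGC states that for every $\gamma>0$ there are $R$ and a polynomial-time reduction from 3SAT to unique games with $R$ labels with the following property. Satisfiable formulas give value at least $1-\gamma$, and unsatisfiable ones give value at most $\gamma$.

We may assume that all left vertices have the same degree. Indeed, replace each left vertex $u$ by $\deg(u)$ copies, and give each copy $\lceil |E|/\gamma\rceil$ edges by repeating those of $u$ as evenly as possible. Here $E$ is the original edge set. The value changes by at most $\gamma$.

Entropy $H$ and mutual information $I$ use natural logarithms. For a number $y$, we write $H(y)$ for the entropy of a bit with mean $y$.

### 3.1 Seeds

Let $\pi$ be a distribution of full support on a finite set $\Omega$. Let $L$ be the space of real functions on $\Omega$ with mean zero, with the inner product of $L^2(\pi)$.

A *$(d,k,p)$-seed* consists of such a space, a subset $\Omega_1\subseteq\Omega$ with $\pi(\Omega_1)=p$, and rational distributions $\mu$ on $\Omega^d$ and $\nu$ on $\Omega^k$. Both distributions are invariant under permutations of the entries and have marginals $\pi$. We require two properties.

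- **(S1)** A sample of $\mu$ has either all or none of its entries in $\Omega_1$. A sample of $\nu$ has at least one entry in $\Omega_1$.
- **(S2)** There is an orthogonal decomposition $L=L_\nu\oplus L_\mu$ such that $\mathbb E_\nu[g(\omega_1)g'(\omega_2)]=0$ for all $g,g'\in L_\nu$, and $\mathbb E_\mu[g(\omega_1)g'(\omega_2)]=0$ for all $g,g'\in L_\mu$.

**Lemma 3** *There is a $(13,4,13/49)$-seed. For all $d\ge2$ and $k\ge3$ there is a $(d,k,1/(k-1))$-seed.*

**Proof.** For the first seed, let $\Omega=\{a,b,c\}$, $\pi=(1,12,36)/49$ and $\Omega_1=\{a,b\}$.

- With probability $13/49$, a sample of $\mu$ is a random arrangement of one $a$ and twelve $b$'s. Otherwise it is $(c,\dots,c)$.
- With probability $1/49$, a sample of $\nu$ is $(a,a,a,a)$. Otherwise it is a random arrangement of $(b,c,c,c)$.

The marginals are $\pi$, and (S1) holds. Let $L_\nu$ be spanned by $g=(12,5,-2)$ and $L_\mu$ by $g'=(36,-6,1)$. Then (S2) follows from

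$$\begin{aligned}
49\,\mathbb E_\pi g&=12+60-72=0,\\
49\,\mathbb E_\pi g'&=36-72+36=0,\\
49\,\langle g,g'\rangle&=432-360-72=0,\\
49\,\mathbb E_\nu[g(\omega_1)g(\omega_2)]&=144+24\cdot(-10)+24\cdot4=0,\\
49\,\mathbb E_\mu[g'(\omega_1)g'(\omega_2)]&=2\cdot(-216)+11\cdot36+36\cdot1=0.
\end{aligned}$$

The second seed uses a standard pairwise independent distribution. Let $\Omega=\{0,1\}$, $\Omega_1=\{1\}$ and $p=1/(k-1)$. Under $\mu$ all entries are equal. A sample of $\nu$ is the all-ones vector with probability $p^2$, and a uniformly random unit vector otherwise. Each entry has mean $p^2+(1-p^2)/k=p$, and any two entries are independent. Take $L_\nu=L$. ∎

### 3.2 The construction

Fix a seed and rationals $\eta\in(0,1)$ and $x\in(1/k,1)$, and take a unique game. Every set will have $d$ *ports* and every element will have $k$ ports. We first define distributions on their types.

A *set type* is $A=(v,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_d)$ and $X_j\in\Omega^R$. The vertex $v$ is the right end of a uniformly random edge. The *columns* $(X_1(\ell),\dots,X_d(\ell))$, for $\ell\in[R]$, are independent samples of $\mu$. Port $j$ has type $(v,X_j)$.

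An *element type* is $B=(\mathbf e,\mathbf W)$, where $\mathbf e=(e_1,\dots,e_k)$ and $\mathbf W=(W_1,\dots,W_k)$. Choose a uniformly random left vertex $u$ and independent uniformly random edges $e_i=(u,v_i)$ at $u$, with permutations $\sigma_i$. Independently for each $\ell$, draw the *column* $(W_1(\sigma_1\ell),\dots,W_k(\sigma_k\ell))$ from $\nu$. Then resample each entry from $\pi$, independently with probability $\eta$. Port $i$ has type $(v_i,W_i)$.

All $d+k$ port types have the same distribution. The total number $N$ of types is polynomial in the size of the game, and so is a common denominator of their probabilities.

Create $m$ sets and $n=dm/k$ elements whose types occur with exactly these frequencies. We choose $m$ of polynomial size so that this is possible, $xm$ is an integer, $N\log m=o(m)$, and every port type occurs at least $\sqrt m$ times on each side. Independently for each port type, take a uniformly random perfect matching between the set ports and the element ports of that type. An element belongs to the sets to which its ports are matched.

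### 3.3 The counting lemma

A *profile* consists of joint distributions of $(A,Z)$ and of $(B,\mathbf Z)$. Here $A$ and $B$ are distributed as above, $Z$ is a bit, and $\mathbf Z=(Z_1,\dots,Z_k)$ is a nonzero vector of bits. Both distributions must be invariant under permutations of the ports. In addition, $(v,X_1,Z)$ and $(v_1,W_1,Z_1)$ must have the same distribution. We write $(v,W,Z)$ for a triple with this distribution and call it the *generic port*.

**Lemma 4** *The expected number of covers with exactly $xm$ sets is at most $e^{m(\beta+o(1))}$, where $\beta$ is the supremum, over profiles with $\Pr[Z=1]=x$, of*

$$H(Z\mid A)+\frac dk H(\mathbf Z\mid B)-d\,H(Z\mid v,W).$$

**Proof.** A *marking* assigns a bit to each set, shared by its ports, and a nonzero vector of bits to the ports of each element. Covers correspond to markings in which matched ports have equal bits. Group the markings by the empirical distributions of $(A,Z)$ and $(B,\mathbf Z)$. There are $e^{O(N\log m)}$ groups, and each contains at most $\exp(mH(Z\mid A)+nH(\mathbf Z\mid B))$ markings.

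Let $N_t$ be the number of ports of type $t$ on each side. A marking can agree with the matchings only if, for every $t$, both sides have the same number $y_tN_t$ of ones. In that case it agrees with probability

$$\prod_t\binom{N_t}{y_tN_t}^{-1}\le\exp\Big(-\sum_tN_tH(y_t)+O(N\log m)\Big).$$

Permute the ports uniformly at random in both empirical distributions. The result is a profile with $\sum_tN_tH(y_t)=dm\,H(Z\mid v,W)$. By concavity of conditional entropy, neither $H(Z\mid A)$ nor $H(\mathbf Z\mid B)$ decreases. ∎

For $y\in[1/k,1]$, let $h(y)$ be the maximum entropy of a random nonzero vector in $\{0,1\}^k$ with $ky$ ones in expectation. Put $\varphi(y)=\frac dkh(y)-(d-1)H(y)$. Gibbs' inequality gives, for every $\lambda>0$,

$$\varphi(y)\le\frac dk\ln\big((1+\lambda)^k-1\big)-dy\ln\lambda-(d-1)H(y). \tag{2}$$

**Lemma 5** *Every profile with $\Pr[Z=1]=x$ satisfies $\frac dkH(\mathbf Z\mid\mathbf e)-(d-1)H(Z\mid v)\le\varphi(x)$.*

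**Proof.** We first show that the continuous function $\varphi$ is concave. For $1/k<y<1$, the distribution attaining $h(y)$ consists of independent bits of some mean $a$, conditioned on not all being zero. As usual for an exponential family, $h''(y)=-k^2/V$, where $V$ is the variance of the number of ones. If the conditioning event has probability $c$, two bits have covariance $a^2/c-a^2/c^2\le0$. Hence $V\le ky(1-y)$, and $\varphi''(y)\le-1/(y(1-y))<0$.

Let $J=I(Z_1;e_1\mid u)$. The edges $e_i$ are independent given $u$, and each determines $u$. Therefore

$$H(\mathbf Z\mid\mathbf e)\le H(\mathbf Z\mid u)-kJ,\qquad H(Z\mid v)\ge H(Z_1\mid e_1)=H(Z_1\mid u)-J.$$

With $y_u=\Pr[Z_1=1\mid u]$, the expression in the lemma is at most

$$\frac dkH(\mathbf Z\mid u)-(d-1)H(Z_1\mid u)-J\le\mathbb E\,\varphi(y_u)\le\varphi(x).\qquad∎$$

## 4 The information lemma

The following inequality links Lemmas 4 and 5.

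**Lemma 6** *For every seed, $\eta\in(0,1)$ and $\varepsilon>0$ there is $\gamma>0$, independent of $R$, such that every profile of a game of value at most $\gamma$ satisfies*

$$\frac1dI(Z;\mathbf X\mid v)+\frac1kI(\mathbf Z;\mathbf W\mid\mathbf e)\ge I(Z;W\mid v)-\varepsilon.$$

The proof occupies this section and does not use the condition $\mathbf Z\ne0$. It involves small parameters $\kappa,\xi>0$ and large integers $M,K$, chosen at the end. The letter $C$ denotes constants that depend only on the seed and $\kappa$.

First flip every bit independently with probability $\kappa$. The ports still have a common distribution. The left side of the inequality does not increase, and the right side decreases by at most $H(\kappa)$. At this cost we may assume that

$$f_v(w):=\Pr[Z=1\mid v,W=w]\in[\kappa,1-\kappa].$$

We use the Donsker–Varadhan inequality in the following form. Let $Y$ be independent of $D$, and let $G$ be a real function on the range of $Y$ that is determined by $(D,Z)$. If $Y'$ is a copy of $Y$ independent of everything else, then

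$$I(Z;Y\mid D)\ge\mathbb E\,G(Y)-\mathbb E\big[e^{G(Y')}-1\big]. \tag{3}$$

The same holds with $\mathbf Z$ in place of $Z$.

### 4.1 Revealing the labels

Let $S_t\subseteq[R]$ contain each label independently with probability $t$, independently of the types and bits. Write $f^S=\mathbb E[f_v(W)\mid v,W_S]$. The function $\Gamma(t)=\mathbb E(f^{S_t})^2$ is nondecreasing with values in $[0,1]$. So we can fix $\delta\in\{\eta,\eta^2,\dots,\eta^M\}$ with

$$\Gamma(1-\eta\delta)-\Gamma(1-\delta)\le1/M. \tag{4}$$

For a possibly random quantity $F(S,\ell)$, defined for $\ell\notin S$, put

$$\mathcal J[F]=\int_0^{1-\delta}\sum_{\ell\in[R]}\mathbb E\,F(S_t\setminus\{\ell\},\ell)\,dt.$$

For any set function $\Phi$, differentiating $\mathbb E\,\Phi(S_t)$ gives

$$\mathcal J[\Phi(S\cup\{\ell\})-\Phi(S)]=\mathbb E\,\Phi(S_{1-\delta})-\Phi(\emptyset). \tag{5}$$

Let $\Delta$ be the $L^2(\pi)$ norm of $f^{S\cup\{\ell\}}-f^S$ as a function of $W(\ell)$, with $v$ and $W_S$ fixed. Applying (5) to $\Phi(S)=\mathbb E(f^S)^2$ gives $\mathcal J[\Delta^2]\le1$. Define the *score* $b\in L$ by

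$$1+b(\omega)=\frac{\Pr[W(\ell)=\omega\mid v,W_S,Z]}{\pi(\omega)}.$$

By Bayes' rule, $\kappa\le1+b\le1/\kappa$ and $\|b\|\le\Delta/\kappa$. In particular, $\mathcal J[\|b\|^2]\le C$.

Put $\iota(b)=\langle1+b,\ln(1+b)\rangle$. Then $I(Z;W(\ell)\mid v,W_S)=\mathbb E\,\iota(b)$. By (5) and the chain rule,

$$I(Z;W\mid v)=\mathcal J[\iota(b)]+I_{\rm late}, \tag{6}$$

where $I_{\rm late}$ is the average of $I(Z;W\mid v,W_S)$ over $S=S_{1-\delta}$.

Call $b$ *small* if $\|b\|\le\xi$, and *large* otherwise. Let $P$ and $Q$ be the orthogonal projections onto $L_\nu$ and $L_\mu$. Since $\|g\|_\infty\le C\|g\|$ on $L$, Taylor expansion shows that

$$\iota(b)\le\tfrac12\|Pb\|^2+\tfrac12\|Qb\|^2+C\xi\|b\|^2\quad\text{for small }b. \tag{7}$$

We evaluate these quantities at port $j$ of a set using $(v,X_j,Z,S,\ell)$, and at port $i$ of an element using $(v_i,W_i,Z_i,\sigma_iS,\sigma_i\ell)$. A subscript indicates the port.

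The weights that $\mathcal J$ gives to the pairs $(S,\ell)$ are invariant under permutations of $[R]$. Hence *a quantity that depends on a single port has the same $\mathcal J$-value at every port as at the generic port*, even though the bits may depend on the $\sigma_i$. The same holds for averages over $S_{1-\delta}$.

### 4.2 The early labels

**Sets.** Apply (3) with $Y$ the column $\ell$, with $D$ consisting of $v$ and the columns in $S$, and with

$$G(\omega_1,\dots,\omega_d)=\sum_{j:\ b_j\text{ small}}(Qb_j)(\omega_j).$$

By the definition of the score, each port contributes $\mathbb E[\mathbf 1_{\rm small}\|Qb\|^2]$ to $\mathbb E\,G(Y)$. Given $(D,Z)$, the variable $G(Y')$ has mean zero and absolute value at most $C\xi$. By (S2), its second moment is $\sum_{j:\,b_j\text{ small}}\|Qb_j\|^2$. Using $e^G-1\le G+(\frac12+C\xi)G^2$ and then (5), we get

$$\frac1dI(Z;\mathbf X\mid v)\ge\mathcal J\big[\mathbf 1_{\rm small}\tfrac12\|Qb\|^2\big]-C\xi. \tag{8}$$

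**Elements.** Now let $Y$ be the column $\ell$ of an element, and let $D$ consist of $\mathbf e$ and the columns in $S$. Take $G(\omega_1,\dots,\omega_k)=\sum_ig_i(\omega_i)$, where $g_i=Pb_i$ if $b_i$ is small and $g_i=\ln(1+b_i)$ if it is large. Passing to the generic port gives

$$\mathcal J[G(Y)]=k\,\mathcal J\big[\mathbf 1_{\rm small}\|Pb\|^2+\mathbf 1_{\rm large}\,\iota(b)\big].$$

Say that a *collision* occurs if two of $b_1,\dots,b_k$ have norm greater than $\xi^3$. We claim that

$$\mathbb E\big[e^{G(Y')}-1\mid D,\mathbf Z\big]\le\frac12\sum_{i:\ b_i\text{ small}}\|Pb_i\|^2+C\xi\sum_i\|b_i\|^2+C\,\mathbf 1_{\rm collision}.$$

There are three cases.

- If all scores are small, argue as for sets. Resampling preserves the zero correlations in (S2).
- If $b_i$ is large and there is no collision, all other scores have norm at most $\xi^3$. Then $e^G\le(1+b_i(\omega_i))(1+C\xi^3)$, so the left side is at most $C\xi^3\le C\xi\|b_i\|^2$.
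- Otherwise there is a collision, and we use $e^G\le C$.

Consequently, (3) yields

$$\frac1k\mathcal J[I(\mathbf Z;Y\mid D)]\ge\mathcal J\big[\mathbf 1_{\rm small}\tfrac12\|Pb\|^2+\mathbf 1_{\rm large}\,\iota(b)\big]-C\xi-C\,\mathcal J[\mathbf 1_{\rm collision}]. \tag{9}$$

### 4.3 Collisions

Let $f_v=\sum_{T\subseteq[R]}f_{v,T}$ be the Efron–Stein decomposition. Define

$$\mathrm{Inf}_\ell(v)=\sum_{T\ni\ell,\ |T|\le K}\|f_{v,T}\|^2,$$

so that $\sum_\ell\mathrm{Inf}_\ell(v)\le K$. Define $\Delta'$ and $\Delta''$ like $\Delta$, using the parts of $f_v$ with $|T|\le K$ and $|T|>K$, respectively. Then $\Delta\le\Delta'+\Delta''$, and (5) gives

$$\mathcal J[(\Delta'')^2]=\mathbb E\sum_{|T|>K}(1-\delta)^{|T|}\|f_{v,T}\|^2\le(1-\eta^M)^K.$$

By hypercontractivity [18, Chapter 10], a function $g$ of degree at most $K$ on $(\Omega^R,\pi^R)$ satisfies $\mathbb Eg^4\le C_K(\mathbb Eg^2)^2$, where $C_K$ depends only on $K$ and $\pi$. Together with Jensen's inequality, this gives $\mathbb E[(\Delta')^4\mid v]\le C_K\mathrm{Inf}_\ell(v)^2$.

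Given $\mathbf e$, each $W_i$ has distribution $\pi^R$. So, for $i\ne j$, the Cauchy–Schwarz inequality gives

$$\mathcal J[(\Delta_i'\Delta_j')^2]\le C_K\,\mathbb E\sum_\ell\mathrm{Inf}_{\sigma_i\ell}(v_i)\,\mathrm{Inf}_{\sigma_j\ell}(v_j)\le C_KK^2\gamma.$$

To see the last step, label each right vertex $v$ from a distribution that gives $\ell$ probability at least $\mathrm{Inf}_\ell(v)/K$. Label each left vertex by choosing a random edge $e$ at it, drawing a fresh label from the distribution of the other end, and applying $\sigma_e^{-1}$. The expected fraction of satisfied edges is at least $K^{-2}$ times the expected sum above. It is also at most $\gamma$.

Put $\zeta=\kappa\xi^3/2$. A collision between ports $i$ and $j$ implies $\Delta_i,\Delta_j>2\zeta$. Its indicator is therefore at most

$$\zeta^{-4}(\Delta_i'\Delta_j')^2+\zeta^{-2}(\Delta_i'')^2+\zeta^{-2}(\Delta_j'')^2.$$

Summing over pairs, we obtain

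$$\mathcal J[\mathbf 1_{\rm collision}]\le C\xi^{-12}\big((1-\eta^M)^K+C_KK^2\gamma\big). \tag{10}$$

### 4.4 The late labels

Let $S=S_{1-\delta}$. Let $D$ consist of $S$, $\mathbf e$ and the columns in $S$, and let $Y$ be the remaining columns. Write $f_i=f_{v_i}(W_i)$ and $\bar f_i=\mathbb E[f_i\mid D]$, so that $\bar f_i$ is $f^{\sigma_iS}$ evaluated at port $i$. Put $F_i(1)=f_i$ and $F_i(0)=1-f_i$, and define $\bar F_i$ from $\bar f_i$ in the same way.

For each $S$, apply (3) with

$$G=\sum_i\ln\frac{F_i(Z_i)}{\bar F_i(Z_i)},$$

and average over $S$. Passing to the generic port gives $\mathbb E\,G(Y)=kI_{\rm late}$.

To bound the other term of (3), fix $z\in\{0,1\}^k$ and write

$$\prod_iF_i(z_i)-\prod_i\bar F_i(z_i)=\sum_i\pm(f_i-\bar f_i)\prod_{j<i}\bar F_j(z_j)\prod_{j>i}F_j(z_j).$$

The products in term $i$ lie in $[0,1]$ and are determined by $D$ and $(W_j)_{j\ne i}$. Put $\theta_i=\mathbb E[f_i-\bar f_i\mid D,(W_j)_{j\ne i}]$. For every $z$, the conditional expectation of the left side given $D$ is then at most $\sum_i\mathbb E[|\theta_i|\mid D]$. Since $\prod_i\bar F_i(z_i)\ge\kappa^k$, it follows that

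$$\mathbb E\big[e^{G(Y')}-1\big]\le\kappa^{-k}\sum_i\mathbb E|\theta_i|.$$

In the definition of $\theta_i$, condition also on the set $S'$ of columns whose $i$-th entry was not resampled, and on these entries. This can only increase $\mathbb E\theta_i^2$. The entries of $W_i$ that remain hidden are fresh samples from $\pi$, so the conditional expectation becomes $f^{\sigma_i(S\cup S')}-f^{\sigma_iS}$.

The pair $(S,S')$ is independent of $(\mathbf e,W_i)$, and $S\cup S'$ is distributed as $S_{1-\eta\delta}$. By (4),

$$\mathbb E\theta_i^2\le\Gamma(1-\eta\delta)-\Gamma(1-\delta)\le1/M.$$

Therefore

$$\frac1kI(\mathbf Z;Y\mid D)\ge I_{\rm late}-CM^{-1/2}. \tag{11}$$

**Proof of Lemma 6.** By (5) and the chain rule, the left sides of (9) and (11) add up to $\frac1kI(\mathbf Z;\mathbf W\mid\mathbf e)$. Add (8), (9) and (11), and apply (6), (7) and (10). This gives the required inequality with error at most

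$$H(\kappa)+C\xi+CM^{-1/2}+C\xi^{-12}\big((1-\eta^M)^K+C_KK^2\gamma\big).$$

Choose $\kappa$, then $\xi$ and $M$, then $K$, and finally $\gamma$, so that this is less than $\varepsilon$. None of these choices depends on $R$ or on the profile. ∎

## 5 Polynomial-time algorithms

### 5.1 The gap theorem

**Theorem 7** *Assume the UGC. Fix a $(d,k,p)$-seed, a rational $x\in(1/k,1)$ with $\varphi(x)<0$, and $\varepsilon>0$. There is a randomized polynomial-time reduction from 3SAT to instances in which every set has at most $d$ elements and every element lies in exactly $k$ sets. With probability $1-o(1)$, a satisfiable formula gives $\tau\le(p+\varepsilon)m$ and an unsatisfiable formula gives $\tau\ge(x-\varepsilon)m$.*

**Proof.** Choose a rational $\eta\in(0,1)$ with $\eta\le\varepsilon/(2d)$. Choose $\gamma\le\varepsilon/(2d)$ so small that Lemma 6 holds with error $|\varphi(x)|/(2d)$. Apply the construction of Section 3.2 to the game supplied by the UGC.

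Suppose that $\Lambda$ satisfies at least a $1-\gamma$ fraction of the edges. Select the $pm$ sets whose types have $X_1(\Lambda(v))\in\Omega_1$. By (S1), an element is covered whenever $W_i(\Lambda(v_i))\in\Omega_1$ for some $i$. This holds if its $k$ edges are satisfied and no entry of column $\Lambda(u)$ was resampled. So at most $k(\gamma+\eta)n\le\varepsilon m$ elements remain uncovered, and we add one set for each.

Suppose instead that the game has value at most $\gamma$. The expression in Lemma 4 equals

$$\frac dkH(\mathbf Z\mid\mathbf e)-(d-1)H(Z\mid v)-d\Big(\frac1dI(Z;\mathbf X\mid v)+\frac1kI(\mathbf Z;\mathbf W\mid\mathbf e)-I(Z;W\mid v)\Big).$$

By Lemmas 5 and 6, it is at most $\varphi(x)/2<0$. Thus, with probability $1-o(1)$, there is no cover with exactly $xm$ sets, and hence none with fewer.

Finally, delete every element that has two ports matched to the same set. Each port type occurs at least $\sqrt m$ times, so a given element is deleted with probability $O(m^{-1/2})$. With probability $1-o(1)$, at most $\varepsilon m$ elements are deleted. A deletion does not increase $\tau$ and decreases it by at most one. ∎

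### 5.2 The upper bound

**Theorem 8** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm for frugal coverage has approximation ratio $0.9693$, even if every set has at most 13 elements and every element lies in exactly four sets.*

**Proof.** Use the first seed of Lemma 3 and $x=0.3877$. With $\lambda=2/5$, inequality (2) gives

$$\begin{aligned}
\varphi(x)&\le3.25\ln2.8416+5.0401\ln2.5-12H(0.3877)\\
&<3.39420+4.61820-8.01249<0.
\end{aligned}$$

The instances of Theorem 7 have $n\le13m/4$. By (1), their optimal profit is at least $n+m-(13/49+\varepsilon)m$ in the satisfiable case, and at most $n+m-(x-\varepsilon)m$ in the unsatisfiable case. The ratio of the second quantity to the first increases with $n$, so it is at most

$$\frac{17/4-0.3877+\varepsilon}{17/4-13/49-\varepsilon}.$$

As $\varepsilon\to0$, this tends to $0.96928\ldots$. An algorithm with ratio $0.9693$ would therefore distinguish the two cases. ∎

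### 5.3 Elements that lie in many sets

The first part of the next theorem is the classical greedy estimate, in a form close to Alon's bound on transversals [1]. The second part shows that it is nearly the best possible guarantee.

**Theorem 9** *Let $r$ be a sufficiently large constant, and consider instances in which every element lies in at least $r$ sets.*

*(a) The greedy algorithm has approximation ratio at least $1-(\ln r-\ln\ln r+o(1))/r$.*

*(b) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Every polynomial-time algorithm has approximation ratio at most $1-(\ln r-3\ln\ln r-O(1))/r$.*

**Proof.** (a) Put $a=m/r$. Let $\Psi(y)=y$ for $y\le a$, and $\Psi(y)=a(1+\ln(y/a))$ for $y>a$. This function is concave. When $y$ elements are uncovered, the next greedy step covers at least $\max(1,y/a)=1/\Psi'(y)$ of them, so it decreases $\Psi$ by at least one. Hence at most $\Psi(n)$ sets are chosen.

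Let $s$ satisfy $se^s=r$, so that $s=\ln r-\ln\ln r+o(1)$. The tangent to $\Psi$ at $m/s$ gives $\Psi(n)\le(s/r)(n+m)$. The profit is therefore at least $(1-s/r)(n+m)$.

(b) Use the second seed of Lemma 3 with

$$d=\lfloor r/\ln r\rfloor,\qquad k=\lceil\ln^2r\rceil,\qquad t=\lfloor\ln r-3\ln\ln r\rfloor,\qquad x=t/k.$$

With $\lambda=x/(1-x)$, inequality (2) gives $k\varphi(x)\le kH(x)-d(1-x)^k$. Here $kH(x)\le t\ln(ek/t)=O(\ln r\ln\ln r)$, while

$$d(1-x)^k\ge d\,e^{-t-t^2/k}\ge d\,e^{-t-1}=\Omega(\ln^2r).$$

So $\varphi(x)<0$. For small $\varepsilon$, the two bounds on $\tau$ in Theorem 7 differ by at least $(t-2)m/k$.

Replace each set by $\lceil r/k\rceil$ copies. This preserves $\tau$, and every element now lies in at least $r$ sets. The total number of elements and sets is at most $(d+r+k)m/k$. By (1), the two cases would be distinguished by any algorithm with ratio greater than

$$1-\frac{t-2}{d+r+k}=1-\frac{\ln r-3\ln\ln r-O(1)}{r}.\qquad∎$$

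The repeated sets in (b) are not essential. Number the sets from zero. For each binary digit, add an element that lies in the sets where this digit is zero. The sets become distinct, each new element lies in at least half of them, and $n$ and $\tau$ change by $O(\log m)$.

## 6 Open problems

Under our assumptions, the best polynomial-time ratio for frugal coverage lies between the $75/86$ of [10] and $0.9693$. We have not determined it, and we do not claim that Theorem 8 is tight. Our reduction is randomized, and it would be interesting to obtain the same bound from $\mathrm P\ne\mathrm{NP}$. The coefficient of $\ln\ln r$ in Theorem 9 is known only to lie between 1 and 3. Finally, the adversary of Section 2 relies on determinism, which leaves the best ratio of randomized priority algorithms open.
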